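\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem*}{Theorem}
\newcommand{\dth}{\delta\theta}
\newcommand{\cL}{\mathcal{L}}

\title{A One-Step Stability Proof for Online Active Learning,\\ and the Limits of the Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online Active Learning (\textbf{OAL}) adapts every layer of a neural network during operation, using error feedback and weight damping. Shen et al.\ state that this process is asymptotically stable, and they argue the claim on a state-space system for the prediction and parameter errors. This paper proves global exponential stability of that system with one energy inequality. The proof needs no Barbalat lemma, layer-wise analysis, diffeomorphism or averaging, and it uses none of the three hypotheses of the original theorem. The state-space system, however, is not the error dynamics of the stated learning law. Read literally for that law, the theorem is false, as a network with three weights shows. A corrected statement is therefore proved as well. It is global for a single node and local for a deep network, and it bounds the residual parameter error above and below by multiples of the damping force at the target.
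\end{abstract}

\section{Introduction}

A network that keeps learning after deployment is a feedback system, so its safe use depends on a stability guarantee. Shen et al.~\cite{Shen} offer such a guarantee for Online Active Learning (\textbf{OAL}). Their argument passes through layer-wise energies, a global energy with Barbalat's lemma, a global inversion theorem, and a small-gain approximation at the node level.

The relevant tools come from adaptive control. Cancelling the cross terms of a quadratic energy goes back to Parks~\cite{Parks}. Exponential convergence under persistency of excitation (PE) is classical for linear models~\cite{Anderson,Morgan}, and Tyukin, Prokhorov and van Leeuwen~\cite{Tyukin} treat monotone functions of a linear form. Strict Lyapunov functions can be built by integrating the excitation over a window, following Mazenc~\cite{Mazenc}; see also~\cite{Maghenem,Rueda}. Weight damping is the $\sigma$-modification~\cite{IK}, which is known to bias the estimate~\cite{IS,Patil}, and it is known to create spurious critical points in deep linear networks~\cite{Ziyin}. A sequel to~\cite{Shen} studies a different, layer-local learning law~\cite{Sequel}. We know of no other proof of the end-to-end theorem.

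The simplification given here is that the dissipation of the global energy dominates the energy itself, so an integrating factor finishes the proof. The energy identity is already in~\cite{Shen}. There it is integrated only in a special case, with one scalar damping factor and with the prediction-error energy discarded. Integrating it in general makes the rest of the argument unnecessary. No novelty is claimed for the individual techniques, and no cited stability result is used in the proofs.

One limitation must be stated at the outset. The theorem of~\cite{Shen} has two readings. For the error system on which it is argued, it is proved here in full, with fewer hypotheses and a stronger conclusion. For the nonlinear learning law named in its statement, it is not proved here, because it is false.

Section~\ref{sec:form} formulates the two readings. Section~\ref{sec:short} contains the complete short proof. Section~\ref{sec:law}, on which that proof does not depend, refutes the literal reading and establishes a replacement.

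\section{Formulation of Online Active Learning}
\label{sec:form}

\subsection{Layered model and damped learning law}

The network $f$ has $n$ layers with $C^1$ activations $g_i$:
\[
 y^{[0]}=x,\qquad y^{[i]}=g_i\bigl(\theta^{[i]}y^{[i-1]}\bigr),\qquad f(x,\theta)=y^{[n]}.
\]
All weights are stacked in one vector $\theta$. The lumped Jacobian of layer $i$ is $J^{[i]}=(\partial f/\partial\theta^{[i]})^T$, and these blocks are stacked in $J=(\partial f/\partial\theta)^T$. The gains $\lambda_i>0$ and the symmetric damping matrices $K^{[i]}$ form
\[
 \Lambda=\operatorname{diag}(\lambda_1I,\dots,\lambda_nI),\qquad
 K=\operatorname{diag}(K^{[1]},\dots,K^{[n]}).
\]
Thus $K$ commutes with $\Lambda$. Unless stated otherwise, $K\succ0$. The \textbf{OAL} law is
\begin{equation}
 \dot\theta+K\theta=\Lambda Je,\qquad e=y-f(x,\theta).
 \label{eq:law}
\end{equation}
The measurement is $y=f(x,\theta^*)$ for an ideal parameter $\theta^*$, which is constant as in the derivation of~\cite{Shen}. The parameter error is $\dth=\theta^*-\theta$. Norms are Euclidean, solutions are locally absolutely continuous, and differential relations hold almost everywhere.

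\subsection{Error system and stability claim}

The main theorem of~\cite{Shen}, \emph{Continuous Online Learning Global Stability}, asserts asymptotic stability under three hypotheses.
\begin{itemize}
 \item[\textbf{H1.}] The hidden activations are strictly monotonic.
 \item[\textbf{H2.}] Each $J^{[i]}$ is non-vanishing and strictly sign-definite on the operating domain.
 \item[\textbf{H3.}] The regressor $x$, meaning the input to a node, is PE: for some $\alpha,T>0$,
 \begin{equation}
  \int_t^{t+T}xx^T\,ds\succeq\alpha I\qquad(t\ge0).
  \label{eq:PE}
 \end{equation}
\end{itemize}
The conclusion drawn there is that $e\to0$ and $\dth\to0$. It is derived for the state-space system \cite[Eqn~(38)]{Shen}
\begin{equation}
 \delta\dot\theta=-K\dth-\Lambda Je,\qquad \dot e=J^T\dth-K_ye,
 \label{eq:sys}
\end{equation}
where $K_y\succ0$ is a symmetric tracking gain and $e$ is a state variable. The first reading of the theorem concerns Eqn~(\ref{eq:sys}). The second, literal reading concerns Eqn~(\ref{eq:law}).

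\section{Stability Proof of the Learning Dynamics}

\subsection{End-to-end stability of the error system}
\label{sec:short}

In Eqn~(\ref{eq:sys}), $J$ may be any matrix that is measurable in time, continuous in the state, and bounded on bounded sets of times and states.

\medskip\noindent\textbf{Energy Decay.}
Let $\gamma>0$ be the smallest eigenvalue of $\operatorname{diag}(K,K_y)$, and put
\[
 \cL=\tfrac12|e|^2+\tfrac12|\Lambda^{-1/2}\dth|^2 .
\]
Along Eqn~(\ref{eq:sys}), the terms $e^TJ^T\dth$ and $-\dth^TJe$ cancel, which leaves
\begin{equation}
 \dot\cL=-e^TK_ye-(\Lambda^{-1/2}\dth)^TK(\Lambda^{-1/2}\dth)\le-2\gamma\cL .
 \label{eq:energy}
\end{equation}
Hence $\exp(2\gamma t)\,\cL(t)$ is non-increasing. Since $\sqrt{\cL}$ is a norm on the state space, solutions are bounded and therefore exist for all $t\ge0$. This completes the proof of the following theorem.

\begin{theorem*}[\textbf{Global Exponential Stability of the Error System}]
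For every depth, every width and all positive gains, each solution of Eqn~(\ref{eq:sys}) exists for all $t\ge0$ and satisfies
\[
 \cL(t)\le\exp(-2\gamma t)\,\cL(0).
\]
The origin is thus globally exponentially stable. In particular, $e\to0$ and $\dth^{[i]}\to0$ for every layer. Hypotheses \textbf{H1}--\textbf{H3} are not needed.
\end{theorem*}

\noindent\textbf{Scope of the Estimate.}
Equality holds for every $J$ when $K=\gamma I$ and $K_y=\gamma I$, so the rate is sharp. The blocks of $K$ and $\Lambda$ may be nodes or single weights instead of layers, which covers the intra-layer statements \cite[Eqns~(49), (52)]{Shen}.

The tracking gain can also be omitted, with the second equation of~(\ref{eq:sys}) replaced by the first-order relation $e=J^T\dth$ of \cite[Eqn~(21)]{Shen}. Then
\[
 \frac{d}{dt}\,\tfrac12|\Lambda^{-1/2}\dth|^2
 =-|e|^2-(\Lambda^{-1/2}\dth)^TK(\Lambda^{-1/2}\dth).
\]
Again $\dth$ decays exponentially, and so does $e$ if $J$ is bounded.

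\subsection{Stability of the nonlinear learning law}
\label{sec:law}

Throughout this subsection the input is measurable and bounded, $|x(t)|\le X$.

\subsubsection*{Failure of the literal statement}

\textbf{The Missing Term.}
Substituting $\theta=\theta^*-\dth$ in Eqn~(\ref{eq:law}) gives
\begin{equation}
 \delta\dot\theta=-K\dth-\Lambda Je+K\theta^*.
 \label{eq:exact}
\end{equation}
The last term is absent from Eqn~(\ref{eq:sys}). The equation for $\dot e$ is not a consequence of the law either: it has $\dth$ where \cite[Eqn~(27)]{Shen} has $\delta\dot\theta$.

The missing term decides the matter. Suppose that $\theta(t)\to\theta^*$ along Eqn~(\ref{eq:law}). Then $e\to0$ and $J$ is bounded, so $\dot\theta+K\theta\to0$. Since $K\succ0$, variation of constants gives $\theta\to0$, and hence $\theta^*=0$. If $n\ge2$, a zero last layer makes $f$ independent of $\theta^{[1]}$. Thus $J^{[1]}=0$ at $\theta^*$, contrary to \textbf{H2}.

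\medskip\noindent\textbf{A Three-Weight Counterexample.}
One might still hope that all solutions approach some other common trajectory. To exclude this, take identity activations and
\[
 f(x,\theta)=\theta_1\theta_2\theta_3x,\qquad x=y=1,\qquad
 \Lambda=I,\qquad K=\kappa I,\qquad 0<\kappa<\tfrac7{16},
\]
on the domain $(0,\infty)^3$. Each $J^{[i]}$ is a positive scalar, so \textbf{H1} and \textbf{H2} hold. The diagonal $\theta=(s,s,s)$ is invariant, and on it
\[
 \dot s=s\,(s-s^4-\kappa).
\]
The bracket is strictly concave, negative at $s=0$ and $s=1$, and positive at $s=\frac12$. It therefore has two roots $0<s_-<s_+<1$ and is positive between them. Both roots give equilibria with $e=1-s_\pm^3\ne0$, and the one at $s_-$ is unstable. At each equilibrium the node inputs $1,s_\pm,s_\pm^2$ are positive constants, so \textbf{H3} holds at every node. These two arguments prove the following.

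\begin{theorem*}[\textbf{Obstruction for the Literal Law}]
Let $K\succ0$ and $n\ge2$, and let \textbf{H2} hold on a domain containing $\theta^*$. Then no solution of Eqn~(\ref{eq:law}) converges to $\theta^*$. Moreover, for arbitrarily small damping there is a network satisfying \textbf{H1}--\textbf{H3} that has two equilibria in its operating domain. Both have nonzero prediction error, and one is unstable.
\end{theorem*}

The example also contradicts the \emph{Global Cascaded Convergence and Uniqueness} theorem of~\cite{Shen}. Every point of the surface $\theta_1\theta_2\theta_3=1$ is an ideal parameter. For $K=0$ every such point is an equilibrium, so removing the damping does not restore the claim.

\subsubsection*{Excitation without averaging}

\textbf{A Corrected Energy.}
The positive results for Eqn~(\ref{eq:law}) follow from one estimate, obtained by the integral construction of~\cite{Mazenc,Maghenem}. Let $D(t)$ be measurable and symmetric on $[0,\infty)$, and suppose that for some $a,B,T>0$,
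\begin{equation}
 0\preceq D(t)\preceq BI,\qquad
 \bar D(t):=\frac1T\int_t^{t+T}D(s)\,ds\succeq aI .
 \label{eq:D}
\end{equation}
Set $c=1+BT+B^3T^2/a$ and $\mu=a/(8c)$. Let $v$ be a constant vector, and let $z$ satisfy
\begin{equation}
 \dot z=-Dz+v+\rho,\qquad |\rho|\le\mu|z|,
 \label{eq:pert}
\end{equation}
on an interval starting at $0$. Define
\[
 P(t)=\frac1T\int_t^{t+T}(t+T-s)D(s)\,ds,\qquad V=z^T(cI-P)z .
\]
Then $\dot P=\bar D-D$ and $0\preceq P\preceq\frac{BT}2I$, so $\frac c2|z|^2\le V\le c|z|^2$. Differentiation gives
\[
 \dot V=-z^T\bar Dz-(2c-1)z^TDz+2z^TPDz+2z^T(cI-P)(v+\rho).
\]
Since $|Dz|^2\le B\,z^TDz$, Young's inequality yields
\[
 2z^TPDz\le BT|z|\,|Dz|\le\frac a2|z|^2+\frac{B^3T^2}{2a}\,z^TDz .
\]
The last term is absorbed by $(2c-1)z^TDz$. Using $a=8c\mu$, we obtain
\[
 \dot V\le-4c\mu|z|^2+2c|z|\bigl(|v|+\mu|z|\bigr)
 \le-c\mu|z|^2+\frac{c|v|^2}{\mu}
 \le-\mu V+\frac{c|v|^2}{\mu}.
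\]
An integrating factor now gives
\begin{equation}
 |z(t)|^2\le2\exp(-\mu t)\,|z(0)|^2+\frac{2|v|^2}{\mu^2}.
 \label{eq:iss}
\end{equation}

\noindent\textbf{Size of the Residual.}
If Eqn~(\ref{eq:pert}) holds for all $t\ge0$, then $z$ is bounded and the time average of $\dot z$ tends to zero. The average of $Dz-\rho$ therefore tends to $v$. Together with $|Dz-\rho|\le(B+\mu)|z|$ and Eqn~(\ref{eq:iss}), this gives
\begin{equation}
 \frac{|v|}{B+\mu}\le\limsup_{t\to\infty}|z(t)|\le\frac{\sqrt2\,|v|}{\mu}.
 \label{eq:bias}
\end{equation}

\subsubsection*{Corrected stability of the learning law}

Fix $\bar\kappa>0$ and allow any damping $0\preceq K\preceq\bar\kappa I$. With
\begin{equation}
 z=\Lambda^{-1/2}\dth,\qquad v=\Lambda^{-1/2}K\theta^*,
 \label{eq:zv}
\end{equation}
Eqn~(\ref{eq:exact}) becomes $\dot z=-Kz+v-\Lambda^{1/2}Je$.

\medskip\noindent\textbf{Single Node.}
Let $f=g(\theta^Tx)$ and $\Lambda=\lambda I$. As in~\cite{Shen}, assume $0<\ell\le g'\le L$ and Eqn~(\ref{eq:PE}). The vector field has linear growth, so solutions exist for all time. Along any solution,
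\[
 e=h\,x^T\dth,\qquad h=\int_0^1g'\bigl(\theta^Tx+s\,\dth^Tx\bigr)\,ds\in[\ell,L].
\]
Thus Eqn~(\ref{eq:pert}) holds exactly, with $\rho=0$ and $D=K+\lambda h\,g'(\theta^Tx)\,xx^T$. Eqn~(\ref{eq:D}) holds with $a=\lambda\ell^2\alpha/T$ and $B=\bar\kappa+\lambda L^2X^2$, so Eqns~(\ref{eq:iss}) and~(\ref{eq:bias}) apply.

\medskip\noindent\textbf{Deep Network.}
Let the activations be $C^2$, and assume that $J_*(t)=J(x(t),\theta^*)$ is PE:
\begin{equation}
 \int_t^{t+T}J_*J_*^T\,ds\succeq\alpha I\qquad(t\ge0).
 \label{eq:JPE}
\end{equation}
The matrix $D=K+\Lambda^{1/2}J_*J_*^T\Lambda^{1/2}$ satisfies Eqn~(\ref{eq:D}) with
\[
 a=\frac{\alpha}{T}\min_i\lambda_i,\qquad B=\bar\kappa+\max_i\lambda_i\,\sup_t\|J_*(t)\|^2 .
\]
The dynamics are $\dot z=-Dz+v+\rho(x,z)$, where
\[
 \rho(x,z)=\Lambda^{1/2}\bigl(J_*J_*^T\Lambda^{1/2}z-Je\bigr)
\]
and $J$, $e$ are evaluated at $\theta=\theta^*-\Lambda^{1/2}z$. At $z=0$ we have $e=0$ and $\partial_ze=J_*^T\Lambda^{1/2}$, so both $\rho$ and $\partial_z\rho$ vanish there. The derivative $\partial_z\rho$ is jointly continuous and does not involve $K$. By compactness there is $r>0$, independent of $K$, such that $\rho(x,\cdot)$ is $\mu$-Lipschitz on $|z|\le r$ whenever $|x|\le X$.

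Suppose that $|z(0)|\le r/2$ and $|v|<\mu r/2$. As long as $|z|\le r$, Eqn~(\ref{eq:iss}) gives
\[
 |z|^2\le\frac{r^2}2+\frac{2|v|^2}{\mu^2}<r^2 .
\]
The solution therefore never reaches the boundary of the ball, and it exists for all time. The difference of two such solutions satisfies Eqn~(\ref{eq:pert}) with $v=0$, so Eqn~(\ref{eq:iss}) applies to it as well. This proves the corrected theorem.

\begin{theorem*}[\textbf{Stability of the Damped Learning Law}]
Consider Eqn~(\ref{eq:law}) with bounded input, arbitrary positive gains and $0\preceq K\preceq\bar\kappa I$. Define $z$ and $v$ by Eqn~(\ref{eq:zv}). In each case below, the constants $\mu,B,r>0$ are independent of $K$.
\begin{itemize}
 \item[(i)] For a single node with $0<\ell\le g'\le L$ and PE input, every solution satisfies Eqns~(\ref{eq:iss}) and~(\ref{eq:bias}).
 \item[(ii)] For a network of any depth with $C^2$ activations, assume Eqn~(\ref{eq:JPE}) and $|v|<\mu r/2$. Then every solution with $|z(0)|\le r/2$ exists for all time and satisfies Eqns~(\ref{eq:iss}) and~(\ref{eq:bias}). Any two such solutions obey
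 \[
  |z_1(t)-z_2(t)|^2\le2\exp(-\mu t)\,|z_1(0)-z_2(0)|^2 .
 \]
\end{itemize}
In both cases, these solutions converge to $\theta^*$ if and only if $K\theta^*=0$, and the convergence is then exponential.
\end{theorem*}

For $K=0$, part (i) is the node-level conclusion of~\cite{Shen}, now obtained for every gain and without approximation. The bound on $x$ is implicit in the slow-adaptation argument used there.

Part (ii) is not vacuous. For $f=\theta_2\tanh(\theta_1x)$, $\theta^*=(1,1)$ and $x=2+\sin t$, the two entries of $J_*$ are periodic and linearly independent, so Eqn~(\ref{eq:JPE}) holds. In the same example $\theta=0$ is an equilibrium, so part (ii) cannot be extended to all initial weights.

\section{Conclusion}

Three results have been obtained. First, the \textbf{OAL} error system is globally exponentially stable, and the single inequality~(\ref{eq:energy}) is the whole proof. Second, this conclusion does not transfer to the nonlinear learning law. Damping pulls the weights toward zero, and \textbf{H1}--\textbf{H3} ensure neither convergence to the target nor a unique limit. Third, under suitable excitation the law is stable up to a residual error of exact order $|K\theta^*|$, globally for one node and locally for a deep network with small damping.

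The results for the nonlinear law assume a fixed target and smooth activations. A global theorem for deep networks would need hypotheses that exclude equivalent parameters and spurious equilibria, and none is claimed here.

\end{document}
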